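\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newtheorem{Proposition}{Proposition}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sn}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Exact Worst-Case Leakage of Analog MatDot and GASP Codes at Roots of Unity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The analog MatDot code of Makkonen and Hollanti hides two complex matrices from $X$ colluding servers by adding Gaussian noise and evaluating at roots of unity. The known conditions on the noise variance are only sufficient. We give a necessary and sufficient condition, in closed form, for security against all inputs whose entries have variance at most one, when the allowed leakage is at most one bit per entry sent to a server. The GASP code is treated as well. For a fixed partition and no stragglers, the required MatDot variance grows exponentially in $X$ with base about $3.21$, compared to about $29.56$ in the earlier explicit bound. Under the same assumptions on the inputs and the leakage, we find the best noise among all distributions independent of the inputs, which saves a further factor of at least $\max\{1,\sqrt X/9\}$. We also settle the conjecture that consecutive roots of unity form the worst colluding set. It holds for uncorrelated inputs and for worst-case inputs, but can fail for a fixed correlated input.
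\end{abstract}

\section{Introduction}

In secure distributed matrix multiplication (SDMM), a user obtains the product of two matrices from $N$ servers, of which any $X$ should learn almost nothing about the factors. Over a finite field, uniform masks hide the factors perfectly. Analog schemes work directly with complex numbers and use Gaussian masks, which leak some information. A larger variance reduces the leakage, but it also enlarges the numbers that the servers multiply, and with them the rounding errors. The user therefore wants to know the least variance that meets a given security requirement.

\subsection{Related Work}

SDMM over finite fields goes back to \cite{chang}. The two codes studied here are the secure MatDot code \cite{dutta,aliasgari} and the $\mathrm{GASP}_{\mathrm{big}}$ code \cite{gasp}. Gaussian masks and roots of unity were used for private polynomial evaluation in \cite{soleymani}. Makkonen and Hollanti \cite{MH22} carried the two codes over to $\CC$. For inputs of size $t\times s$ and $s\times r$, split into $p$ blocks, their main theorem states that the MatDot code leaks at most $\delta$ bits if the noise variance satisfies
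\begin{equation}\label{eq:old}
\sigma^2\ge\max_{|\cX|=X}\frac{s}{\delta p\ln2}\left(t\Tr(\Gamma_a^{-1}\Sigma_{a'})+r\Tr(\Gamma_b^{-1}\Sigma_{b'})\right).
\end{equation}
The traces, recalled in Section~\ref{sec:security}, depend on the colluding set $\cX$ and on the input covariances. They conjectured that the traces are largest for consecutive roots of unity, and asked for a bound that does not need the covariances.

Their later paper gives such a bound for entries of modulus at most one \cite[Theorem 2]{MH25}. Let $L=s(t+r)/p$ be the number of entries sent to one server. In the present normalization, that paper chooses
\begin{equation}\label{eq:old25}
\sigma^2=\frac{LW_0}{\delta\ln2},\qquad
W_0=\frac{p^2X^3N^{2X-2}}{4^{X-1}\left(\lfloor\frac{X-1}2\rfloor!\,\lceil\frac{X-1}2\rceil!\right)^2}.
\end{equation}
This is the best explicit bound for these codes that we know of. For analog Lagrange codes, Sharma, Borah and Harshan \cite{sharma} optimize the data and noise polynomials numerically, with a maximum over colluding sets and without a claim of global optimality. Differentially private multiplication with approximate recovery is studied in \cite{cadambe}. The conditioning of interpolation at subsets of the roots of unity, including the bad behaviour of consecutive subsets, is the subject of \cite{vaezi,ramamoorthy,barnett,shah}.

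Our main tool is an inequality of Rietsch \cite{rietsch} for Schur polynomials at roots of unity, which arose in the quantum cohomology of Grassmannians. We combine it with the dual water-filling description of Gaussian channels under per-antenna power constraints \cite{vu,pham} and with Doeblin's classical argument for Markov chains.

\subsection{Motivation and Contribution}

Condition \eqref{eq:old} involves $\binom NX$ colluding sets and requires the covariances, while \eqref{eq:old25} can ask for far more noise than is needed. We determine the exact requirement. For $0<\delta\le L$, the MatDot code is secure for all inputs with entries of variance at most one, however they depend on each other, if and only if
\begin{equation*}
\sigma^2\ge\frac{W}{2^{\delta/L}-1},\qquad W=\sum_{k=1}^X\Big(\sum_{j=1}^pd_{kj}\Big)^2,
\end{equation*}
where $d_{kj}$ is the quotient of sine products in \eqref{eq:d} (Theorem~\ref{thm:main}). Unlike $W_0$, the number $W$ has an upper bound independent of $N$. For fixed $p$ and no stragglers, it is smaller than $W_0$ by a factor exponential in $X$.

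On the way we prove the conjecture of \cite{MH22} for uncorrelated inputs (Theorem~\ref{thm:uncorrelated}) and for worst-case inputs (Theorem~\ref{thm:worst}), at every noise level. Example~\ref{ex:counter} shows that it does not hold for every fixed covariance. We then improve the MatDot code by giving its masks unequal variances. In the setting of Theorem~\ref{thm:main}, no noise independent of the inputs does better (Theorem~\ref{thm:optimal}). Our lower bounds concern these codes at roots of unity, and not arbitrary SDMM schemes.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, and $\one$ for the all-ones vector. Random variables are bold, and $\log$ has base $2$.

\subsection{General SDMM Model}

The inputs are $A\in\CC^{t\times s}$ and $B\in\CC^{s\times r}$. Server $i\in[N]$ receives shares $\widetilde A_i,\widetilde B_i$ and returns their product. The servers follow the protocol, but $X$ of them may pool their shares. We call an input distribution \emph{normalized} if every entry has variance at most $1$. No density or independence is assumed.

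\begin{Definition}[\cite{MH22}]
A scheme is $(X,\delta)$-secure for a class of input distributions if
$I(\mathbf A,\mathbf B;\widetilde{\mathbf A}_\cX,\widetilde{\mathbf B}_\cX)\le\delta$
for every distribution in the class and every $\cX\subset[N]$ of size $X$.
\end{Definition}

\subsection{Entropy and Gaussian Channels}

\begin{Proposition}[{\cite[Theorem 2]{neeser}}]\label{prop:entropy}
A continuous random vector in $\CC^n$ with nonsingular covariance $\Sigma$ has differential entropy at most $\log((\pi e)^n\det\Sigma)$. The circular Gaussian distribution $\CN(0,\Sigma)$ attains this value.
\end{Proposition}

We need one standard consequence. Let $\boldsymbol\xi\sim\CN(0,1)$, and let $\mathbf z$ be independent of $\boldsymbol\xi$ with variance at most $\nu>0$. The best affine estimate of $\boldsymbol\xi$ from $c\boldsymbol\xi+\mathbf z$ has error variance at most $\nu/(|c|^2+\nu)$. Applying Proposition~\ref{prop:entropy} to this error gives
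\begin{equation}\label{eq:lmmse}
I(\boldsymbol\xi;c\boldsymbol\xi+\mathbf z)\ge\log(1+|c|^2/\nu).
\end{equation}

For a matrix $G$ with $n$ columns, define
\begin{equation*}
C(G)=\max\{\ln\det(I+GQG^*):Q\succeq0,\ Q_{jj}\le1\text{ for all }j\}.
\end{equation*}
This is a channel capacity, in nats, under per-antenna power constraints. We recall its dual form \cite{vu,pham}. The objective is concave and $Q=I/2$ is strictly feasible, so Lagrange duality gives
\begin{equation}\label{eq:dual}
C(G)=\inf_\Lambda\Psi_G(\Lambda),\qquad
\Psi_G(\Lambda)=\Tr\Lambda+\sup_{Q\succeq0}\big(\ln\det(I+GQG^*)-\Tr(\Lambda Q)\big).
\end{equation}
Here $\Lambda\succeq0$ is diagonal. We may require $\Lambda\succ0$, since $\Psi_G(\Lambda+\varepsilon I)\le\Psi_G(\Lambda)+n\varepsilon$.

Let $\tau_1\ge\dots\ge\tau_n\ge0$ be the singular values of $G\Lambda^{-1/2}$, padded with zeros if needed. Write $\Lambda^{1/2}Q\Lambda^{1/2}$ in a basis of right singular vectors. By Hadamard's inequality it is best to take this matrix diagonal. Maximizing each term $\ln(1+\tau_i^2q)-q$ over $q\ge0$ yields
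\begin{equation}\label{eq:water}
\Psi_G(\Lambda)=\Tr\Lambda+\sum_{i=1}^n\psi\big(\ln\max\{\tau_i^2,1\}\big),\qquad\psi(x)=x-1+e^{-x}.
\end{equation}
The function $\psi$ is convex and nondecreasing on $[0,\infty)$.

\subsection{Schur Polynomials at Roots of Unity}

Let $1\le X<N$. For a partition $\lambda$ with at most $X$ parts, the Schur polynomial
\begin{equation*}
s_\lambda(\beta_1,\dots,\beta_X)=\frac{\det(\beta_i^{\lambda_l+X-l})_{i,l\in[X]}}{\det(\beta_i^{X-l})_{i,l\in[X]}}
\end{equation*}
is symmetric and homogeneous of degree $\sum_l\lambda_l$, and has nonnegative coefficients. The \emph{hook} $(j,1^{k-1})$ has first part $j$, followed by $k-1$ ones. Put
\begin{equation*}
\sn n=\sin(\pi n/N),\qquad\sn n!=\sn1\cdots\sn n,\qquad\beta^0=\big(e^{\pi\ii(2i-X-1)/N}\big)_{i\in[X]}.
\end{equation*}
For $k\in[X]$ and $j\in[N-X]$, define the positive numbers
\begin{equation}\label{eq:d}
d_{kj}=\frac{\sn{X+j-1}!}{\sn{X-k}!\,\sn{k-1}!\,\sn{j-1}!\,\sn{j+k-1}}.
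\end{equation}

\begin{Proposition}\label{prop:schur}
\begin{enumerate}[label=(\roman*)]
\item (Hook-content formula \cite[I.3, Example 1]{macdonald}.) We have $s_{(j,1^{k-1})}(\beta^0)=d_{kj}$. The value at $(1,\dots,1)$ is given by \eqref{eq:d} with each $\sn n$ replaced by $n$.
\item (Giambelli's formula \cite[I.3, Example 9]{macdonald}.) If $j_1>\dots>j_l\ge1$ and $X\ge k_1>\dots>k_l\ge1$, then $\det(s_{(j_b,1^{k_a-1})})_{a,b\in[l]}=s_\lambda$, where $\lambda=(j_1-1,\dots,j_l-1\mid k_1-1,\dots,k_l-1)$ in Frobenius notation. This partition has $k_1$ parts, and $\lambda_1=j_1$.
\item (Rietsch \cite[Proposition 11.1]{rietsch}, in the form of \cite[Remark 3.19]{karp}.) If $\beta_1,\dots,\beta_X$ are distinct $N$th roots of unity, $\lambda$ has at most $X$ parts and $\lambda_1\le N-X$, then $|s_\lambda(\beta)|\le s_\lambda(\beta^0)$.
\end{enumerate}
\end{Proposition}

\section{Scheme Constructions}

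We first recall the two codes of \cite{MH22}, allowing the masks to have different variances, and then analyze them together.

\subsection{MatDot and GASP Codes with Weighted Noise}

In both codes, server $i$ receives $f(\alpha_i)$ and $g(\alpha_i)$, where $\alpha_i=e^{2\pi\ii i/N}$. The MatDot code splits $A$ into $p$ column blocks and $B$ into $p$ row blocks, and uses
\begin{equation*}
f(x)=\sum_{j=1}^pA_jx^{j-1}+\sum_{k=1}^XR_kx^{p+k-1},\qquad
g(x)=\sum_{j=1}^pB_jx^{p-j}+\sum_{k=1}^XS_kx^{p+k-1}.
\end{equation*}
Whatever the masks $R_k,S_k$ are, $AB$ is the coefficient of $x^{p-1}$ in $fg$. We assume $N\ge2p+2X-1$, so that $fg$ can be interpolated.

The GASP code splits $A$ into $m$ row blocks and $B$ into $n$ column blocks. It has $N\ge2mn+2X-1$ and
\begin{equation*}
f(x)=\sum_{j=1}^mA_jx^{j-1}+\sum_{k=1}^XR_kx^{mn+k-1},\qquad
g(x)=\sum_{j=1}^nB_jx^{m(j-1)}+\sum_{k=1}^XS_kx^{mn+k-1}.
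\end{equation*}
The blocks of $AB$ are the lowest $mn$ coefficients of $fg$.

Call each matrix entry of $f$ or $g$ a \emph{position}. After division by a power of $x$, which does not change the leakage, a position has the form
\begin{equation}\label{eq:sharing}
\sum_{j\in J}\mathbf a_jx^{-j}+\sum_{k=1}^X\mathbf z_kx^{k-1},\qquad\emptyset\ne J\subseteq[N-X].
\end{equation}
Every input entry occurs in exactly one position. MatDot has $L=s(t+r)/p$ positions, all with $J=[p]$. GASP has $ts/m$ positions with $J_A=\{mn-m+1,\dots,mn\}$ and $sr/n$ positions with $J_B=\{m,2m,\dots,mn\}$. In both codes
\begin{equation}\label{eq:half}
\max J+X-1\le N/2.
\end{equation}
The secret sharing schemes of \cite[Theorem 2]{MH25} also take the form \eqref{eq:sharing} when their exponents are shifted and reduced modulo $N$.

For a given $J$, put
\begin{equation*}
D=(d_{kj})_{k\in[X],\,j\in J},\qquad w_k=\sum_{j\in J}d_{kj},\qquad w=\sum_{k=1}^Xw_k,\qquad W=\sum_{k=1}^Xw_k^2.
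\end{equation*}
Unless stated otherwise, the mask entries are independent of each other and of the inputs, with $\mathbf z_k\sim\CN(0,\sigma_k^2)$ and $\sigma_k>0$. We single out two choices:
\begin{equation*}
\text{\emph{equal noise}: }\ \sigma_k^2=\sigma^2,\qquad\qquad
\text{\emph{weighted noise}: }\ \sigma_k^2=X\sigma^2w_k/w.
\end{equation*}
Equal noise is the choice of \cite{MH22,MH25}. Both choices add noise of variance $X\sigma^2$ to each entry of a share.

\subsection{Analysis of Security}\label{sec:security}

Fix a colluding set $\cX$ of size $X$. Let $U=(\alpha_i^{-j})_{i\in\cX,\,j\in J}$ and $V=(\alpha_i^{k-1})_{i\in\cX,\,k\in[X]}$. At one position the servers see $U\mathbf a+V\mathbf z$, or equivalently
\begin{equation*}
\mathbf y=H_\cX\mathbf a+\mathbf z,\qquad H_\cX=V^{-1}U.
\end{equation*}
If $\mathbf a$ has covariance $Q$, the matrices in \eqref{eq:old} are $\Gamma_a=VV^*$ and $\Sigma_{a'}=UQU^*$. The trace in the conjecture is thus $\Tr(H_\cX QH_\cX^*)$.

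We compute $H_\cX$ by Cramer's rule. Set $\beta_i=\alpha_i^{-1}$ and multiply row $i$ of $U$ and $V$ by $\beta_i^{X-1}$. The columns of $V$ become the powers of $\beta$ with exponents $X-1,\dots,0$. Replacing column $k$ by column $j$ of $U$ replaces the exponent $X-k$ by $X-1+j$. Moving that column to the front gives
\begin{equation}\label{eq:hook}
(H_\cX)_{kj}=(-1)^{k-1}s_{(j,1^{k-1})}(\beta).
\end{equation}
By Proposition~\ref{prop:schur}(i) and (ii), each minor of $H_\cX$ equals $\pm s_\lambda(\beta)$, and the corresponding minor of $D$ equals $s_\lambda(\beta^0)$. Here $\lambda$ has at most $X$ parts and $\lambda_1\le\max J\le N-X$. Part (iii) therefore gives
\begin{equation}\label{eq:minors}
|\det(H_\cX)_{\mathcal K,\mathcal J}|\le\det D_{\mathcal K,\mathcal J}
\qquad(\mathcal K\subseteq[X],\ \mathcal J\subseteq J,\ |\mathcal K|=|\mathcal J|).
\end{equation}

Call $\cX$ an \emph{arc} if its evaluation points are consecutive on the circle. For an arc, $\beta$ is a reordering of $\omega\beta^0$, where $\omega\in\Omega=\{\omega:\omega^N=(-1)^{X-1}\}$, and every $\omega\in\Omega$ arises in this way. Homogeneity turns \eqref{eq:hook} into
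\begin{equation}\label{eq:arc}
(H_\cX)_{kj}=(-\omega)^{k-1}d_{kj}\,\omega^j.
\end{equation}
So for an arc, $H_\cX$ differs from $D$ only by diagonal unitary factors, and \eqref{eq:minors} is an equality.

Let $\Sigma=\diag(\sigma_k^2)$, $G_\cX=\Sigma^{-1/2}H_\cX$ and $E=\Sigma^{-1/2}D$. Index the positions by $\ell$, and let $Q_\ell$ be the covariance of $\mathbf a_\ell$. Subadditivity of entropy and Proposition~\ref{prop:entropy} give
\begin{equation}\label{eq:sum}
I(\mathbf A,\mathbf B;\widetilde{\mathbf A}_\cX,\widetilde{\mathbf B}_\cX)
\le\sum_\ell\big(h(\mathbf y_\ell)-h(\mathbf z_\ell)\big)
\le\sum_\ell\log\det(I+G_\cX Q_\ell G_\cX^*),
\end{equation}
where each position uses its own $J$. Equality holds if the $\mathbf a_\ell$ are independent circular Gaussian vectors.

\subsubsection{Uncorrelated inputs}
Let $Q$ be diagonal. Then $\Tr(H_\cX QH_\cX^*)=\sum_{k,j}Q_{jj}|(H_\cX)_{kj}|^2$. Expanding in principal minors and using the Cauchy--Binet formula, we also have
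\begin{equation*}
\det(I+G_\cX QG_\cX^*)=\sum_{|\mathcal K|=|\mathcal J|}|\det(H_\cX)_{\mathcal K,\mathcal J}|^2\prod_{k\in\mathcal K}\sigma_k^{-2}\prod_{j\in\mathcal J}Q_{jj}.
\end{equation*}
Every term of both sums is maximized by an arc and is nondecreasing in the $Q_{jj}$. Together with \eqref{eq:sum}, this proves our first result.

\begin{Theorem}\label{thm:uncorrelated}
For any $J\subseteq[N-X]$ and any diagonal covariance $Q$, every arc maximizes both $\Tr(\Gamma_a^{-1}\Sigma_{a'})$ and the leakage of the secret $\mathbf a\sim\CN(0,Q)$ in \eqref{eq:sharing}. The largest trace is $\sum_{k,j}Q_{jj}d_{kj}^2$. The MatDot code with equal noise is $(X,\delta)$-secure for normalized inputs with uncorrelated entries if and only if $L\log\det(I+\sigma^{-2}DD^T)\le\delta$.
\end{Theorem}

\subsubsection{Arbitrary inputs}
The largest leakage of a normalized secret to $\cX$ is $C(G_\cX)$ nats. The termwise comparison above is no longer available, so we compare the dual problems.

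Fix a diagonal $\Lambda\succ0$. By \eqref{eq:minors}, each minor of $G_\cX\Lambda^{-1/2}$ is bounded in modulus by the corresponding minor of $E\Lambda^{-1/2}$. The product $\tau_1\cdots\tau_l$ of the $l$ largest singular values of a matrix is the spectral norm of its matrix of $l\times l$ minors, and is zero if there are no such minors. The spectral norm does not decrease when the entries are replaced by upper bounds for their moduli. Hence each partial sum
\begin{equation*}
\sum_{i\le l}\ln\max\{\tau_i^2,1\}=\ln\max_{0\le l'\le l}(\tau_1\cdots\tau_{l'})^2
\end{equation*}
is at most as large for $G_\cX\Lambda^{-1/2}$ as for $E\Lambda^{-1/2}$.

If the partial sums of one nonincreasing sequence are bounded by those of another, then the same inequality holds between the sums of any continuous convex nondecreasing function over the two sequences \cite[4.B.2]{marshall}. Thus \eqref{eq:water} gives $\Psi_{G_\cX}(\Lambda)\le\Psi_E(\Lambda)$, and \eqref{eq:dual} gives
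\begin{equation*}
C(G_\cX)\le C(E).
\end{equation*}
Arcs attain equality by \eqref{eq:arc}.

The traces can be compared directly. Since $|Q_{jj'}|\le1$ for a normalized secret, we have $\Tr(H_\cX QH_\cX^*)\le W$, with equality on the arc $\omega$ for $Q_{jj'}=\omega^{j'-j}$. In the same way, $\Tr(EQE^T)\le\gamma$, where
\begin{equation*}
\gamma=\|E\one\|^2=\sum_{k=1}^Xw_k^2/\sigma_k^2.
\end{equation*}
As $\ln\det(I+EQE^T)\le\Tr(EQE^T)$ and $Q=\one\one^T$ is feasible, we obtain
\begin{equation}\label{eq:sandwich}
\ln(1+\gamma)\le C(E)\le\gamma.
\end{equation}

\subsubsection{The closed form}
Assume \eqref{eq:half}, $\gamma\le1$, and equal or weighted noise. We show that the lower bound in \eqref{eq:sandwich} is then exact. Factor $d_{kj}=b_k\varphi_j(k)$, where
\begin{equation}\label{eq:factor}
b_k=\frac{\sn X!}{\sn k!\,\sn{X-k}!},\qquad
\varphi_j(k)=\frac{\sn k}{\sn{j+k-1}}\prod_{i=1}^{j-1}\frac{\sn{X+i}}{\sn i}.
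\end{equation}
Extend these to $k=0$ by $b_0=1$ and $\varphi_j(0)=0$. Put $\varphi=\sum_{j\in J}\varphi_j$, so that $w_k=b_k\varphi(k)$.

The function $\varphi_j$ is nondecreasing, because $\sin x/\sin(x+c)$ has derivative $\sin c/\sin^2(x+c)$. Concavity of the sine gives $\sn k\ge\frac kX\sn X$, and \eqref{eq:half} gives $\sn{j+k-1}\le\sn{j+X-1}$. Hence
\begin{equation}\label{eq:phi}
\frac kX\,\varphi_j(X)\le\varphi_j(k)\le\varphi_j(X)\qquad(0\le k\le X),
\end{equation}
and the same holds for $\varphi$.

Let $\eta=E^TE\one$. Its entries are positive and sum to $\gamma$. The matrix $P=\diag(\eta)^{-1}E^TE$ is row stochastic, with
\begin{equation*}
P_{jj'}=\sum_{k=1}^X\rho_j(k)\frac{\varphi_{j'}(k)}{\varphi(k)},\qquad\rho_j(k)=\frac{d_{kj}w_k}{\sigma_k^2\eta_j}.
\end{equation*}
With $\rho_j(0)=0$, each $\rho_j$ is a probability distribution on $\{0,\dots,X\}$. It is proportional to $b_k^2\varphi_j(k)\varphi(k)$ for equal noise and to $b_k\varphi_j(k)$ for weighted noise. Since $b_k=b_{X-k}$, in both cases $\rho_j(X-k)\ge\rho_j(k)$ for $k\le X/2$. So $\rho_j$ has mean at least $X/2$. For the probability vector $\mu$ given by $\mu_{j'}=\varphi_{j'}(X)/\varphi(X)$, inequality \eqref{eq:phi} now yields
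\begin{equation*}
P_{jj'}\ge\sum_{k=1}^X\rho_j(k)\frac kX\,\mu_{j'}\ge\frac{\mu_{j'}}2.
\end{equation*}

This is Doeblin's condition. It says that $P'=2P-\one\mu^T$ is stochastic. On the invariant hyperplane of row vectors with sum zero, $P$ acts as $P'/2$. Thus $P$ has one eigenvalue $1$, and all its other eigenvalues have modulus at most $1/2$.

Take $\Lambda=\diag(\eta)/(1+\gamma)$. The matrix $\Lambda^{-1/2}E^TE\Lambda^{-1/2}$ is similar to $(1+\gamma)P$. In \eqref{eq:water} we therefore have $\tau_1^2=1+\gamma$, and $\tau_i^2\le(1+\gamma)/2\le1$ for $i\ge2$. It follows that
\begin{equation*}
C(E)\le\Psi_E(\Lambda)=\frac\gamma{1+\gamma}+\psi(\ln(1+\gamma))=\ln(1+\gamma).
\end{equation*}
We have proved the following.

\begin{Theorem}\label{thm:worst}
Consider \eqref{eq:sharing} with any $J\subseteq[N-X]$ and any variances $\sigma_k^2>0$. Over all normalized secrets and all colluding sets of size $X$, the largest value of $\Tr(\Gamma_a^{-1}\Sigma_{a'})$ is $W$, and the largest leakage is $C(E)$ nats, which satisfies \eqref{eq:sandwich}. Every arc attains both maxima. If \eqref{eq:half} holds, the noise is equal or weighted, and $\gamma\le1$, then the largest leakage is exactly $\log(1+\gamma)$ bits.
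\end{Theorem}

One arc is worst for all positions at once, and \eqref{eq:sum} is attained by independent Gaussian positions. The largest leakage of a code is therefore the sum of the largest leakages of its positions. For equal noise, $\gamma=W/\sigma^2$. If $\gamma\le2^{\delta/L}-1$ and $\delta\le L$, then $\gamma\le1$, and the MatDot code leaks at most $L\log(1+\gamma)\le\delta$ bits. If $\gamma>2^{\delta/L}-1$, then \eqref{eq:sandwich} shows that it can leak more than $\delta$ bits. This gives the main result.

\begin{Theorem}\label{thm:main}
Let $0<\delta\le L=s(t+r)/p$. The MatDot code with equal noise is $(X,\delta)$-secure for normalized inputs if and only if
\begin{equation*}
\sigma^2\ge\frac W{2^{\delta/L}-1},\qquad W=\sum_{k=1}^X\Big(\sum_{j=1}^pd_{kj}\Big)^2.
\end{equation*}
For the GASP code, let $W_A$ and $W_B$ be the values of $W$ for $J_A$ and $J_B$. With equal noise of variance $\sigma^2\ge\max\{W_A,W_B\}$, its largest leakage over normalized inputs and colluding sets of size $X$ is
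\begin{equation*}
\frac{ts}m\log\Big(1+\frac{W_A}{\sigma^2}\Big)+\frac{sr}n\log\Big(1+\frac{W_B}{\sigma^2}\Big).
\end{equation*}
\end{Theorem}

\begin{Remark}\label{rem:compare}
The MatDot threshold is smaller than $LW/(\delta\ln2)$, so we can compare it with \eqref{eq:old25} through $W$ and $W_0$. For $p=4$, $X=3$ and $N=13$, we get $W\approx1963$ and $W_0=771147$. In general, $d_{kj}\le s_{(j,1^{k-1})}(1,\dots,1)\le\binom Xk\binom{X+j-1}X$, so
\begin{equation*}
W\le w^2\le4^X\binom{X+p}{X+1}^2\qquad\text{for all }N,
\end{equation*}
whereas $W_0$ grows like $N^{2X-2}$.

Now fix $p$, take $N=2p+2X-1$ and let $X\to\infty$. All sines in \eqref{eq:factor} lie in $[2/N,1]$, so $W$ agrees with $(\sum_{k=0}^Xb_k)^2$ up to a factor polynomial in $N$. For $k\ge1$, the number $b_k=d_{k1}$ is the $k$th elementary symmetric polynomial of $\beta^0$. Thus
\begin{equation}\label{eq:gen}
\sum_{k=0}^Xb_kx^k=\prod_{i=1}^X(1+\beta_i^0x).
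\end{equation}
At $x=1$, a Riemann sum gives
\begin{equation*}
\frac1X\ln\sum_kb_k\longrightarrow\frac1\pi\int_{-\pi/2}^{\pi/2}\ln\Big(2\cos\frac\theta2\Big)\,d\theta=\frac{2\mathsf G}\pi,
\end{equation*}
where $\mathsf G$ is Catalan's constant. The same rate governs the Fourier submatrices in \cite{shah}. Hence $W^{1/X}\to e^{4\mathsf G/\pi}\approx3.21$, while Stirling's formula gives $W_0^{1/X}\to4e^2\approx29.56$.
\end{Remark}

\begin{Remark}
The extremal secret for the arc $\omega$ is $\mathbf a_j=\omega^{-j}\boldsymbol\xi$ with $\boldsymbol\xi\sim\CN(0,1)$. Its covariance $Q$ is the limit of $(1-\varepsilon)Q+\varepsilon I$, so the threshold is unchanged if the inputs must have a density, as in \cite{MH22}.

For the bounded inputs of \cite{MH25}, take $\boldsymbol\xi$ uniform on $\{\pm1\}$. Each position is then a real binary-input Gaussian channel with signal-to-noise ratio $2\gamma$. It leaks $2\gamma-\mathbb E\ln\cosh(2\gamma+\sqrt{2\gamma}\,\mathbf u)$ nats, where $\mathbf u$ is standard normal \cite{guo}. This is at least $\gamma-2\gamma^2$, since $\ln\cosh x\le x^2/2$. So for that class too, the least variance is asymptotic to $LW/(\delta\ln2)$ as $\delta/L\to0$.
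\end{Remark}

Theorem~\ref{thm:worst} lets the covariance depend on the colluding set. If a correlated covariance is fixed in advance, the largest trace need not occur on an arc.

\begin{Example}\label{ex:counter}
Let $X=2$ and $N=5q$, where $q$ is a large odd integer, and put $p=(N-3)/2$ and $\theta=\pi/N$. Take $Q=aa^T$ for a real vector $a$ supported on $\{1,q+1,2q+1\}\subseteq[p]$. For $l\in\{0,1\}$, define
\begin{equation*}
T_l(\phi)=\sum_ja_j\sin((j+l)\theta)\,e^{\ii(j+l)\phi},\qquad T_l(\theta)=x_l+\ii y_l.
\end{equation*}
By \eqref{eq:hook}, the trace multiplied by $\sin^2\theta$ equals $|T_0(\phi)|^2+|T_1(\phi)|^2$ on the arc $\omega=e^{\ii\phi}$, where $\phi$ is an odd multiple of $\theta$. On the nonadjacent pair $e^{\pm2\ii\theta}$, it equals $(x_0^2+x_1^2)/\cos^2\theta$.

Set $a_1=3/\theta$ and $a_{q+1}=2\cot(\pi/5)$, and choose $a_{2q+1}$ so that $y_0+y_1=0$. Then $a_{2q+1}\to-1/\sin(2\pi/5)$ as $q\to\infty$. The modulus $|T_l(\phi)|$ is an even, $2\pi$-periodic function of $\chi=q\phi$, so only $\chi\in\{\pi/5,3\pi/5,\pi\}$ needs to be considered. As $q\to\infty$, it tends to
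\begin{equation*}
\big|3(1+l)+2\cos(\pi/5)e^{\ii\chi}-e^{2\ii\chi}\big|
=\big|4+3l+2(\cos(\pi/5)-\cos\chi)e^{\ii\chi}\big|.
\end{equation*}
This equals $4+3l$ at $\chi=\pi/5$. It is strictly smaller at the other two values, where $0<\cos(\pi/5)-\cos\chi<-4\cos\chi$. For large $q$, the arc $\phi=\theta$ therefore has the largest trace among arcs. Moreover, $x_0\to4$ and $x_1\to7$.

Finally, the addition formulas give
\begin{equation*}
y_1-y_0=\sin\theta\sum_ja_j\sin((2j+1)\theta)=(x_0+x_1)\tan\theta.
\end{equation*}
Since $y_0+y_1=0$ and $x_0\ne x_1$, it follows that
\begin{equation*}
|T_0(\theta)|^2+|T_1(\theta)|^2=x_0^2+x_1^2+\tfrac12(x_0+x_1)^2\tan^2\theta<\frac{x_0^2+x_1^2}{\cos^2\theta}.
\end{equation*}
The nonadjacent pair has a larger trace than every arc. By continuity, this remains true for $Q+\varepsilon I$ with small $\varepsilon>0$.
\end{Example}

\subsection{Optimal Choice of the Noise}

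From now on we consider the MatDot code. Weighted noise has $\gamma=w^2/(X\sigma^2)$. By Theorem~\ref{thm:worst}, the threshold of Theorem~\ref{thm:main} then holds with $w^2/X$ in place of $W$.

To see that this cannot be improved, let the mask vector at position $\ell$ be $\mathbf z_\ell+M\mathbf a_\ell$. Here $M\in\CC^{X\times p}$ is fixed, and the $\mathbf z_\ell$ have any joint distribution independent of the inputs. This allows changes of the data and noise polynomials of the kind considered in \cite{sharma}. Write
\begin{equation}\label{eq:mean}
\sigma^2=\frac1{LX}\sum_{\ell,k}\Var(\mathbf z_{\ell k}).
\end{equation}

For $\omega\in\Omega$, take the normalized input $\mathbf a_{\ell j}=\omega^{-j}\boldsymbol\xi_\ell$ with independent $\boldsymbol\xi_\ell\sim\CN(0,1)$. By \eqref{eq:arc}, the arc $\omega$ can compute
\begin{equation*}
\sum_k(-\omega)^{1-k}\mathbf y_{\ell k}=c_\omega\boldsymbol\xi_\ell+\sum_k(-\omega)^{1-k}\mathbf z_{\ell k},
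\qquad c_\omega=w+\sum_{k,j}(-1)^{k-1}M_{kj}\omega^{1-k-j}.
\end{equation*}
Let $\nu_\omega$ be the variance of the noise term, averaged over $\ell$. Since the $\boldsymbol\xi_\ell$ are independent, the leakage is at least the sum of the mutual informations of these $L$ scalar channels. By \eqref{eq:lmmse} and convexity in $\nu$, it is at least $L\log(1+|c_\omega|^2/(\nu_\omega+\varepsilon))$ for every $\varepsilon>0$.

The average of $\omega^l$ over $\Omega$ vanishes for $0<|l|<N$. Hence $\nu_\omega$ has average $X\sigma^2$ and $c_\omega$ has average $w$, so $|c_\omega|^2$ has average at least $w^2$. Some $\omega$ therefore satisfies
\begin{equation*}
\frac{|c_\omega|^2}{\nu_\omega+\varepsilon}\ge\frac{w^2}{X\sigma^2+\varepsilon}.
\end{equation*}
Letting $\varepsilon\to0$, we see that security requires $L\log(1+w^2/(X\sigma^2))\le\delta$.

It remains to estimate the saving $XW/w^2$, which is at least $1$ by the Cauchy--Schwarz inequality. Let $\boldsymbol\kappa\in\{0,\dots,X\}$ have probabilities proportional to $b_k$. Pairing conjugate factors in \eqref{eq:gen} gives $\lfloor X/2\rfloor$ factors $1+2x\cos\vartheta+x^2$ with $|\vartheta|<\pi/2$, and a factor $1+x$ if $X$ is odd. Thus $\boldsymbol\kappa$ is a sum of independent variables, and has mean $X/2$ and variance at most $X/2$.

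By \eqref{eq:phi}, $w\ge\frac12\varphi(X)\sum_{k=0}^Xb_k$, and so $w_k/w\le2\Pr(\boldsymbol\kappa=k)$. Chebyshev's inequality now shows that the indices with $|k-X/2|<2\sqrt X$ contribute at least $3w/4$ to $w$. There are at most $5\sqrt X$ of them. Hence $W\ge(3w/4)^2/(5\sqrt X)$, which gives $XW/w^2\ge\sqrt X/9$. This completes the proof of the next theorem.

\begin{Theorem}\label{thm:optimal}
Let $0<\delta\le L$. Consider MatDot codes with mask vectors $\mathbf z_\ell+M\mathbf a_\ell$, where $M$ is common to all positions and the $\mathbf z_\ell$ are jointly independent of the inputs. The least mean variance \eqref{eq:mean} of such a code that is $(X,\delta)$-secure for normalized inputs is
\begin{equation*}
\frac{w^2}{X(2^{\delta/L}-1)},\qquad w=\sum_{k=1}^X\sum_{j=1}^pd_{kj}.
\end{equation*}
It is attained by weighted Gaussian noise with $M=0$. The threshold for equal noise is at least $\max\{1,\sqrt X/9\}$ times this value.
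\end{Theorem}

\begin{Remark}
Unequal variances also improve \eqref{eq:old} when the entries are known to be uncorrelated with unit variance. Put $v_k=(\sum_jd_{kj}^2)^{1/2}$. By Theorem~\ref{thm:uncorrelated}, the right side of \eqref{eq:old} is then $L\sum_kv_k^2/(\delta\ln2)$. With $\sigma_k^2$ proportional to $v_k$, the leakage bound $L\Tr(EE^T)/\ln2$ shows that mean variance $L(\sum_kv_k)^2/(X\delta\ln2)$ suffices. The function $v_k/b_k$ satisfies \eqref{eq:phi}, so the argument above again gives a saving of at least $\max\{1,\sqrt X/9\}$.
\end{Remark}

\subsection{Analysis of Numerical Accuracy}

The rounding error of a server's product is bounded in proportion to the product of the norms of its shares. When the noise dominates, this product scales with $X\sigma^2$, which is why the variance limits the accuracy \cite{MH22}. The other source of error is amplification by the decoder, and \eqref{eq:minors} gives its exact worst case.

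Let $K=2p+2X-1$, and let $\mathcal I$ be a set of $K$ responding servers. The user computes $AB=\sum_{i\in\mathcal I}u_i\widetilde A_i\widetilde B_i$, where $u$ is row $p$ of the inverse of $(\alpha_i^{k-1})_{i\in\mathcal I,\,k\in[K]}$. For $0\le l<K$, the sum $\sum_iu_i\alpha_i^l$ equals $1$ if $l=p-1$ and $0$ otherwise. For $l=-j$ with $j\in[N-K]$, it equals $(H_{\mathcal I})_{pj}$, where $K$ takes the role of $X$. These exponents cover all residues modulo $N$. Parseval's identity and \eqref{eq:minors} give the following.

\begin{Proposition}
Let $d^{(K)}_{kj}$ denote \eqref{eq:d} with $X$ replaced by $K=2p+2X-1$. For every set $\mathcal I$ of $K$ responding servers, the MatDot decoder satisfies
\begin{equation*}
\sum_{i\in\mathcal I}|u_i|^2\le\frac1N\Big(1+\sum_{j=1}^{N-K}\big(d^{(K)}_{pj}\big)^2\Big),
\end{equation*}
with equality when the stragglers are consecutive.
\end{Proposition}

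If the responses carry uncorrelated errors of a common variance, the left side is the factor by which decoding multiplies that variance.

\begin{thebibliography}{99}

\bibitem{chang}
W.-T. Chang and R. Tandon, ``On the capacity of secure distributed matrix multiplication,'' in \emph{Proc. IEEE GLOBECOM}, 2018.

\bibitem{dutta}
S. Dutta, M. Fahim, F. Haddadpour, H. Jeong, V. Cadambe, and P. Grover, ``On the optimal recovery threshold of coded matrix multiplication,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, no. 1, pp. 278--301, 2020.

\bibitem{aliasgari}
M. Aliasgari, O. Simeone, and J. Kliewer, ``Private and secure distributed matrix multiplication with flexible communication load,'' \emph{IEEE Trans. Inf. Forensics Security}, vol. 15, pp. 2722--2734, 2020.

\bibitem{gasp}
R. G. L. D'Oliveira, S. El Rouayheb, and D. Karpuk, ``GASP codes for secure distributed matrix multiplication,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, no. 7, pp. 4038--4050, 2020.

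\bibitem{soleymani}
M. Soleymani, H. Mahdavifar, and A. S. Avestimehr, ``Analog Lagrange coded computing,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol. 2, no. 1, pp. 283--295, 2021.

\bibitem{MH22}
O. Makkonen and C. Hollanti, ``Analog secure distributed matrix multiplication over complex numbers,'' in \emph{Proc. IEEE ISIT}, 2022, arXiv:2202.03352.

\bibitem{MH25}
O. Makkonen and C. Hollanti, ``Analog secure distributed matrix multiplication,'' arXiv:2508.17479, 2025.

\bibitem{sharma}
A. Sharma, R. Borah, and J. Harshan, ``Basis selection for analog coded computing under differential privacy constraints,'' arXiv:2610.26385, 2026.

\bibitem{cadambe}
V. R. Cadambe, A. Devulapalli, H. Jeong, and F. P. Calmon, ``Differentially private secure multiplication: Hiding information in the rubble of noise,'' arXiv:2309.16105, 2023.

\bibitem{vaezi}
M. Vaezi and F. Labeau, ``Systematic DFT frames: Principle, eigenvalues structure, and applications,'' arXiv:1207.6146, 2012.

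\bibitem{ramamoorthy}
A. Ramamoorthy and L. Tang, ``Numerically stable coded matrix computations via circulant and rotation matrix embeddings,'' arXiv:1910.06515, 2019.

\bibitem{barnett}
A. H. Barnett, ``How exponentially ill-conditioned are contiguous submatrices of the Fourier matrix?'' arXiv:2004.09643, 2020.

\bibitem{shah}
R. Shah and J. Urschel, ``On the exponential rate of the condition number of Fourier submatrices and Vandermonde matrices,'' arXiv:2604.15135, 2026.

\bibitem{rietsch}
K. Rietsch, ``Quantum cohomology rings of Grassmannians and total positivity,'' \emph{Duke Math. J.}, vol. 110, no. 3, pp. 523--553, 2001.

\bibitem{vu}
M. Vu, ``The capacity of MIMO channels with per-antenna power constraint,'' arXiv:1106.5039, 2011.

\bibitem{pham}
T. M. Pham, R. Farrell, and L.-N. Tran, ``Low-complexity approaches for MIMO capacity with per-antenna power constraint,'' arXiv:1704.01470, 2017.

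\bibitem{neeser}
F. D. Neeser and J. L. Massey, ``Proper complex random processes with applications to information theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, no. 4, pp. 1293--1302, 1993.

\bibitem{macdonald}
I. G. Macdonald, \emph{Symmetric Functions and Hall Polynomials}, 2nd ed. Oxford University Press, 1995.

\bibitem{karp}
S. N. Karp, ``Moment curves and cyclic symmetry for positive Grassmannians,'' arXiv:1805.06004, 2018.

\bibitem{marshall}
A. W. Marshall, I. Olkin, and B. C. Arnold, \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer, 2011.

\bibitem{guo}
D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 4, pp. 1261--1282, 2005.

\end{thebibliography}

\end{document}
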